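# Local convergence of Newton's method under a mean Lipschitz condition: the Hilbert–Schmidt threshold

Claude

*Autonomous unpublished manuscript*

**MSC:** 65J15, 49M15, 60H07, 46G12

**Keywords:** Newton's method; Banach space; Gaussian measure; Local convergence; Radius of convergence

## Abstract

We study Newton's method for $x+u(x)=y$ in a separable Banach space with a Gaussian measure. The map $u$ is Malliavin differentiable with values in the Cameron–Martin space $H$, and the initial error is a fixed vector of $H$. We assume that the pointwise Lipschitz constant of the derivative, taken in the Hilbert–Schmidt norm and in the Sobolev sense, has a finite moment of some order $p>1$. Convergence is then R-quadratic at all regular roots outside a set whose measure tends to zero with the initial error. The constants are dimension-free, and the result applies even when the classical radius of convergence is zero at almost every root. In infinite dimension the Hilbert–Schmidt norm cannot be replaced by any Schatten norm of exponent $q>2$: the method may then diverge almost surely. In $\mathbb R^d$ with the spectral norm, passing from a uniform to a Gaussian mean Lipschitz constant reduces the guaranteed radius by the factor $\sqrt d$, up to $\sqrt{\log d}$.

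## 1. Introduction

This paper deals with the computation of a solution $x^*$ of the equation

$$F(x):=x+u(x)=y \tag{1.1}$$

in a Banach space $\mathcal X$. We suppose that $\mathcal X$ carries a Gaussian measure $\gamma$ and that $u$ takes values in its Cameron–Martin space $H$. For Wiener measure, $H$ consists of the paths with square integrable derivative, so nonlinear integral equations driven by noise are typical examples.

Newton's method (NM) is

$$x_{n+1}=x_n-F'(x_n)^{-1}(F(x_n)-y)\qquad(n\ge0),\qquad x_0\in y+H, \tag{1.2}$$

where $F'=I+Du$ and $D$ denotes differentiation along $H$. If $F'$ is $L$-Lipschitz and $\|F'(x^*)^{-1}\|\le\beta$, then NM converges from the ball of radius $2/(3\beta L)$ about $x^*$ [13,14]. Wang [17] and Ferreira [7] replaced the constant $L$ by a majorant function. Argyros and Hilout [3] enlarged the radius by using a second majorant, centered at $x^*$. The semismooth theory [8,11] admits discontinuous derivatives. All these results assume an estimate at every point near $x^*$, and they conclude that a whole ball is attracted to $x^*$.

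Our starting point is the question behind [3,7]: how little need be known about $F'$ for NM to converge? We ask whether an average of the Lipschitz constant can replace its supremum. This matters most in infinite dimension, where there is no Sobolev embedding. A map can have derivatives of all orders in every $L^p(\gamma)$ and still have no ball of convergence at almost any root (Example 3.2).

The difficulty is that $x_n$ depends on $x^*$, so the iteration may steer typical roots into the rare set where $F''$ is large. We show that this is governed by the norm in which the variation of $F'$ is measured.

* A mean bound in the Hilbert–Schmidt norm gives R-quadratic convergence for most regular roots when the initial error is small, with dimension-free constants (Theorem 2.1).
* In infinite dimension, mean bounds in all the weaker Schatten norms together are compatible with almost sure divergence, even if $u$ is a contraction along $H$ (Theorem 2.2).
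* In $\mathbb R^d$, a mean bound in the spectral norm gives a radius of order $1/(\beta L\sqrt d)$ for typical roots and initial errors of length at most one. This is optimal up to $\sqrt{\log d}$ (Proposition 3.1).

We know of no earlier infinite-dimensional result of this kind for NM. The closest work concerns flows of Sobolev vector fields [5,6], in particular on Wiener space [1,2]. From it we take the idea of controlling how much a map compresses the measure. Our main tool is a truncation lemma which preserves a Hilbert–Schmidt bound on the derivative.

Section 2 proves the convergence theorem and its optimality. Section 3 treats the radius in $\mathbb R^d$, two examples, and a semilocal version.

## 2. Local convergence analysis for NM

Let $\mathcal X$ be a real separable Banach space and $\gamma$ a nondegenerate centered Gaussian measure on it. We write $|\cdot|$ for the norm of $H$ and $\mathbb E$ for integration against $\gamma$. Fix an orthonormal basis $(b_i)_{i\ge0}$ of $H$ whose coordinate functionals $\xi_i$ are continuous on $\mathcal X$. They are independent standard normal variables.

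We denote by $\|T\|=\|T\|_\infty$ the operator norm on $H$ and by $\|T\|_q$ the Schatten norm, so that $\|T\|_2$ is the Hilbert–Schmidt norm. For a symmetric bilinear map $B:H\times H\to H$, put

$$\|B\|_q=\sup_{|k|\le1}\|B[k,\cdot]\|_q .$$

A map into $H$ is *cylindrical* if it has finitely many nonzero components, each a smooth function of finitely many $\xi_i$ that is bounded with all its derivatives. Let $\mathbb D^{m,p}$ be the usual Malliavin–Sobolev spaces of $H$-valued maps [4, Chapter 5]. For $1<p<\infty$ and $2\le q\le\infty$, let $\mathcal W^p_q$ be the completion of the cylindrical maps in the norm

$$\big(\mathbb E\,[\,|u|^p+\|Du\|_2^p+\|D^2u\|_q^p\,]\big)^{1/p}.$$

Integration by parts shows that $u$ determines $D^2u$, and $\mathbb D^{2,p}\subset\mathcal W^p_2\subset\mathcal W^p_q\subset\mathbb D^{1,p}$. The *mean Lipschitz constant* of $F'$ is

$$L_{p,q}(u)=\big(\mathbb E\|D^2u\|_q^p\big)^{1/p}.$$

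Our main result is the following.

**Theorem 2.1.** *Let $1<s<p<\infty$, $u\in\mathcal W_2^p$ and $L=L_{p,2}(u)$. Use arbitrary Borel versions of $u$ and $Du$ in (1.2). For $\beta>0$, $0<\alpha<1$ and $0<\rho\le1$, define*

$$\Omega_\beta=\{x:\ F'(x)\text{ is invertible and }\|F'(x)^{-1}\|\le\beta\},\qquad \Omega=\bigcup_{\beta>0}\Omega_\beta,$$

$$r_n=2^{-n}\alpha^{2^n-1}\rho\qquad(n\ge0). \tag{2.1}$$

*There is a constant $C$, depending only on $p$ and $s$, for which the following statements are true.*

*(a) Let $h\in H$ and $|h|\le\rho$. For all $x^*\in\Omega_\beta$ outside a set of measure at most*

$$C(\beta L\rho/\alpha)^s, \tag{2.2}$$

*NM with $y=F(x^*)$ and $x_0=x^*+h$ is well defined, and $|x_n-x^*|\le r_n$ for all $n$.*

*(b) Let $h\in H$. For almost every $x^*\in\Omega$, the set of $t\in\mathbb R$ for which NM converges R-quadratically from $x^*+th$ to $x^*$ has density one at $t=0$.*

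*(c) Let $x^*$ be random, with a law that is absolutely continuous with respect to $\gamma$ and carried by $\Omega$. The probability of R-quadratic convergence from $x^*+h$ to $x^*$ tends to one as $|h|\to0$.*

The Schatten exponent $2$ is optimal.

**Theorem 2.2.** *Let $\dim H=\infty$. There is a bounded continuous map $u:\mathcal X\to H$ with the following properties.*

*(a) It is Gâteaux differentiable along $H$ at every point, with $\|Du\|\le3/4$. In particular, $\Omega_4=\mathcal X$.*

*(b) It belongs to $\mathcal W_q^p$ for all $1<p<\infty$ and $2<q\le\infty$.*

*(c) Let $h\in H$ and $\langle h,b_0\rangle\ne0$. For almost every $x^*$, the sequence (1.2) with $y=F(x^*)$ and $x_0=x^*+h$ has no limit in $\mathcal X$.*

The proofs are divided into five lemmas. The first three give Theorem 2.1. In them, $C$ denotes constants depending only on $p$ and $s$. Put

$$m=\frac{s}{p-s},\qquad\theta=\frac1{2\max\{1,m\}},\qquad \mathcal E=\{e\in\mathbb D^{1,2}:\ |e|\le1,\ \|De\|_2\le\theta\ \text{a.e.}\}.$$

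The set $\mathcal E$ is convex. We first show that shifts by its elements do not compress $\gamma$ much. This is a form of Ramer's change of variables [12,15], and we include the short proof.

**Lemma 2.3.** *For $e\in\mathcal E$ and every Borel function $\phi\ge0$,*

$$\int\phi(a+e(a))^s\,\gamma(da)\le C(\mathbb E\phi^p)^{s/p}. \tag{2.3}$$

*In particular, the law of $a+e(a)$ is absolutely continuous with respect to $\gamma$.*

**Proof.** Suppose first that $e$ has finitely many components and depends on finitely many coordinates. For $|t|\theta\le1/2$, the map $a\mapsto a+te(a)$ is a bi-Lipschitz bijection in those coordinates. Hence

$$\int\phi(a+te(a))\Lambda_t(a)\,\gamma(da)=\mathbb E\phi,\qquad \Lambda_t=\det(I+tDe)\exp\big(-t\langle a,e\rangle-t^2|e|^2/2\big).$$

If $\|B\|_2\le1/2$, the power series gives $|\log\det(I+B)-\operatorname{tr}B|\le1/4$. With $\delta=\langle a,e\rangle-\operatorname{tr}De$, we obtain

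$$|\log\Lambda_t+t\delta|\le1/4+t^2/2 .$$

Taking $t=1$ and $t=-m$ shows that $\Lambda_1^{-m}\le C\Lambda_{-m}$. Thus $\mathbb E\Lambda_1^{-m}\le C$. By Hölder's inequality, the left side of (2.3) is at most $(\mathbb E\phi^p)^{s/p}(\mathbb E\Lambda_1^{-m})^{1-s/p}$, as required.

For general $e$, condition on the first $N$ coordinates and project onto their span. The resulting maps lie in $\mathcal E$ and converge to $e$ in $L^2$. This proves (2.3) for bounded continuous $\phi$, and then for indicators of open sets. Absolute continuity follows. Approximation almost everywhere and monotone convergence give the general case. $\square$

The Newton error will have a derivative that is small only in the mean. The next lemma makes it small everywhere, after a change on a small set. Lipschitz approximation in the sense of Lusin is known on Wiener space [1]. A Lipschitz bound controls only the operator norm, however, and Lemma 2.3 needs more. The proof uses the Gaussian rotation of Maurey and Pisier [10] and the shift argument behind Wang's Harnack inequality [16].

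**Lemma 2.4.** *There is $K=K(s)\ge1$ with the following property. If $v\in\mathbb D^{1,s}$ and $|v|\le r\le\lambda$, then some $\tilde v\in\mathbb D^{1,2}$ satisfies*

$$|\tilde v|\le r,\qquad\|D\tilde v\|_2\le K\lambda,\qquad\gamma\{\tilde v\ne v\}\le K\lambda^{-s}\,\mathbb E\|Dv\|_2^s .$$

**Proof.** Put $V=(\mathbb E\|Dv\|_2^s)^{1/s}$. We may assume $V>0$. Conditioning, projecting and applying the Ornstein–Uhlenbeck semigroup give cylindrical maps $v_N\to v$ in $\mathbb D^{1,s}$ with $|v_N|\le r$. Pass to a subsequence for which the $L^s$ norms of $\|Dv_1\|_2$ and of all the $\|Dv_{N+1}-Dv_N\|_2$ have sum at most $2V$.

Each $Dv_N(x)$ extends continuously to $\mathcal X$. On $\mathcal X\times\mathcal X$ define

$$G_N(x,z)=\|Dv_N(x)\|_2+|Dv_N(x)z|,\qquad G=\sup_NG_N .$$

For a finite matrix $T$ we have $\int|Tz|^s\gamma(dz)\le C\|T\|_2^s$. Telescoping therefore gives $\|G\|_{L^s(\gamma\otimes\gamma)}\le CV$.

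The rotations

$$O_t(x,z)=(x\cos t+z\sin t,\ -x\sin t+z\cos t)$$

preserve $\gamma\otimes\gamma$. Put $\sigma=(1+s)/2$ and

$$M(x)=\int\sup_{0<\tau\le1}\frac1\tau\int_0^\tau G(O_t(x,z))^\sigma\,dt\ \gamma(dz).$$

Apply the Hardy–Littlewood maximal theorem with exponent $s/\sigma>1$ on each orbit of the rotations, and then Jensen's inequality. This gives $\mathbb EM^{s/\sigma}\le CV^s$. Hence there is a compact set $A\subset\{M\le\lambda^\sigma\}$ with $\gamma(\mathcal X\setminus A)\le C(V/\lambda)^s$.

Define

$$\tau(x)=\min\big\{\tfrac12,\ \inf\{|k|:k\in H,\ x-k\in A\}\big\}.$$

This Borel function vanishes exactly on $A$ and is 1-Lipschitz along $H$. It is therefore Sobolev, with $|D\tau|\le1$ [4, Chapter 5]. Set

$$S_N(x,\tau)=\int_1^2\!\!\int v_N\big(x\cos(\tau t)+z\sin(\tau t)\big)\,\gamma(dz)\,dt,\qquad \tilde v_N(x)=(1-2\tau(x))\,S_N(x,\tau(x)).$$

The map $S_N$ is smooth, $|S_N|\le r$, and $\tilde v_N=v_N$ on $A$. We claim that

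$$\|D_xS_N(x,\tau)\|_2+|\partial_\tau S_N(x,\tau)|\le C\lambda\qquad\text{if }\tau=\tau(x)<1/2. \tag{2.4}$$

If $\tau=0$, the left side equals $\|Dv_N(x)\|_2$. By continuity of $Dv_N$, this is at most $M(x)^{1/\sigma}\le\lambda$.

If $\tau>0$, the left side is at most

$$\frac2\tau\int_\tau^{2\tau}\!\!\int G_N(O_t(x,z))\,\gamma(dz)\,dt. \tag{2.5}$$

Write $x=a+k$ with $a\in A$ and $|k|\le2\tau$. For $\tau\le t\le2\tau$ we have $|k|/\sin t\le3$ and

$$O_t(x,z)=O_t(a,z+k\cot t)-(0,k/\sin t).$$

Consequently $G_N(O_t(x,z))\le4G(O_t(a,z+k\cot t))$. Since $|k\cot t|\le3$, the Cameron–Martin formula and Hölder's inequality give

$$\int G_N(O_t(x,z))\,\gamma(dz)\le C\Big(\int G(O_t(a,z))^\sigma\,\gamma(dz)\Big)^{1/\sigma}.$$

By Jensen's inequality, (2.5) is at most $CM(a)^{1/\sigma}\le C\lambda$. This proves (2.4).

The chain rule now gives $\|D\tilde v_N\|_2\le C\lambda+2r$ almost everywhere. A subsequence of $(\tilde v_N)$ converges weakly in $\mathbb D^{1,2}$. Its limit $\tilde v$ keeps both pointwise bounds, because they define closed convex sets. It equals $v$ almost everywhere on $A$. $\square$

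We can now estimate one Newton step.

**Lemma 2.5.** *Let $u$ and $L$ be as in Theorem 2.1, and let $0<r_+\le r\le1$. Let $e,e'\in\mathcal E$ satisfy $|e-e'|\le r$. As functions of $a\in\mathcal X$, put*

$$x=a+e(a),\qquad x'=a+e'(a),\qquad R=F(x')-F(x)-F'(x)(x'-x),$$

*and let $T$ be either $F'(x)$ or $F'(x')$. Then*

$$\mathbb E\|F'(x')-F'(x)\|^s\le C(Lr)^s,\qquad\mathbb E|R|^s\le C(Lr^2)^s. \tag{2.6}$$

*Moreover, there is $\tilde v\in\mathbb D^{1,2}$ with $|\tilde v|\le r_+$ and $\|D\tilde v\|_2\le Kr_+/r$ such that $\tilde v=T^{-1}R$ on $\{\|T^{-1}\|\le2\beta\}$, except on a set of measure at most $C(\beta Lr^2/r_+)^s$.*

**Proof.** The function $T\mapsto1/\|T^{-1}\|$, extended by zero to noninvertible operators, is 1-Lipschitz. Hence

$$\chi(T)=\min\big\{1,\ (4\beta/\|T^{-1}\|-1)_+\big\}$$

is $4\beta$-Lipschitz. It equals one when $\|T^{-1}\|\le2\beta$. The map $\Psi(T)=\chi(T)T^{-1}$, extended by zero, is continuous and satisfies $\|\Psi\|\le4\beta$. Let $\pi$ be the projection of $H$ onto the closed ball of radius $r_+/(4\beta)$ about zero. Put

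$$v=\Psi(T)\pi(R),$$

so that $|v|\le r_+$.

Suppose first that $u$ is cylindrical. Put $g=\|D^2u\|_2$ and

$$\bar g=g(x)+g(x')+\int_0^1g(x+t(x'-x))\,dt .$$

Lemma 2.3 and the convexity of $\mathcal E$ give $\mathbb E\bar g^s\le CL^s$. Taylor's formula gives

$$\|F'(x')-F'(x)\|_2\le r\bar g,\qquad|R|\le r^2\bar g,$$

and (2.6) follows. Differentiation with respect to $a$ yields

$$DR=(F'(x')-F'(x))(I+De')-D^2u(x)[\,e'-e,\ (I+De)\,\cdot\,].$$

Since $\pi$ is 1-Lipschitz, $\|D(\pi(R))\|_2\le\|DR\|_2\le2r\bar g$. Also $|D(\chi(T))|\le8\beta\bar g$. If $T=F'(x)$, then on the set $\{\chi(T)>0\}$,

$$Dv=T^{-1}\pi(R)\otimes D(\chi(T))-T^{-1}D^2u(x)[\,v,(I+De)\,\cdot\,]+\Psi(T)D(\pi(R)). \tag{2.7}$$

If $T=F'(x')$, replace $x,e$ by $x',e'$ in the middle term. Off this set, $Dv=0$ almost everywhere. The three terms have Hilbert–Schmidt norms at most $8\beta r_+\bar g$, $8\beta r_+\bar g$ and $8\beta r\bar g$. Thus

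$$\mathbb E\|Dv\|_2^s\le C(\beta Lr)^s. \tag{2.8}$$

For general $u$, choose cylindrical $u_N\to u$ in $\mathcal W_2^p$ such that $u_N$ and $Du_N$ converge almost everywhere. The laws of $x$ and $x'$ are absolutely continuous, so the corresponding $T$, $R$ and $v$ also converge almost everywhere. Fatou's lemma gives (2.6). Weak compactness in $\mathbb D^{1,s}$ gives $v\in\mathbb D^{1,s}$ and (2.8).

Apply Lemma 2.4 to $v$ with $\lambda=r_+/r\ge r_+$. If $\|T^{-1}\|\le2\beta$ and $\tilde v\ne T^{-1}R$, then either $\tilde v\ne v$ or $|R|>r_+/(4\beta)$. By (2.8) and (2.6), both events have measure at most $C(\beta Lr^2/r_+)^s$. $\square$

**Proof of Theorem 2.1.** (a) Replacing $\alpha$ by $\alpha\theta/K$ strengthens the error bound and changes only the constant in (2.2). We may thus assume $\alpha\le\theta/K$. From (2.1),

$$r_{n+1}/r_n=\alpha^{2^n}/2,\qquad r_n^2/r_{n+1}=2^{1-n}\rho/\alpha. \tag{2.9}$$

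Put $e_0=h$. Given $e_n\in\mathcal E$ with $|e_n|\le r_n$, apply Lemma 2.5 with

$$e=e_n,\qquad e'=0,\qquad T=F'(x),\qquad r=r_n,\qquad r_+=r_{n+1},$$

and put $e_{n+1}=\tilde v$. Then $|e_{n+1}|\le r_{n+1}$, and $e_{n+1}\in\mathcal E$ by (2.9).

For $y=F(a)$, the Newton step from $x=a+e_n(a)$ leads to $a+T^{-1}R$. If $a\in\Omega_\beta$ and $\|T-F'(a)\|\le1/(2\beta)$, the Banach lemma gives $\|T^{-1}\|\le2\beta$. By Lemma 2.5, the step is therefore defined and leads to $a+e_{n+1}(a)$ for all $a\in\Omega_\beta$ outside a set of measure at most

$$C(\beta Lr_n)^s+C(\beta Lr_n^2/r_{n+1})^s\le C\,2^{-ns}(\beta L\rho/\alpha)^s .$$

Summation over $n$ proves (a).

(b) We may assume $|h|=1$. Let $\phi_j(x^*)$ be the proportion of $t\in[-2^{-j},2^{-j}]$ for which R-quadratic convergence to $x^*$ fails. By (a) with $\alpha=1/2$ and Fubini's theorem, $\sum_j\int_{\Omega_\beta}\phi_j\,d\gamma<\infty$. Hence $\phi_j\to0$ almost everywhere on each $\Omega_\beta$, which proves (b).

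(c) Choose $\beta$ so that $x^*\in\Omega_\beta$ with probability close to one. Then use (a) and absolute continuity. $\square$

We turn to Theorem 2.2. As in Kummer's example [9], the iterates will alternate between two regions. These regions will be very rare for $\gamma$, yet the first Newton step will find one of them.

Fix a smooth odd function $\kappa$ with $|\kappa|\le1$ and $|\kappa'|\le1/2$, which vanishes unless $1/2<|t|<3/2$, and such that

$$\kappa(t)=(1-t)/2\qquad(7/8\le t\le9/8).$$

Write $\bar U(a,r)$ for the closed ball with center $a$ and radius $r$.

**Lemma 2.6.** *There is an absolute constant $\eta>0$ with the following property. Let $\zeta$ be a smooth real function on a Euclidean space, let $\varepsilon>0$ and $c\in\mathbb R$, and put*

$$w=\varepsilon\nabla\zeta,\qquad\Phi(x)=x+\varepsilon\big(c+\kappa(\zeta(x))\big)w(x).$$

*Suppose that*

$$|\zeta(a)|\le\eta,\qquad\big||w(a)|-1\big|\le\eta,\qquad(1+|c|)\,\varepsilon\|Dw\|\le\eta\ \text{ on }\bar U(a,2\varepsilon).$$

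*Then the Newton step for $\Phi(x)=\Phi(a)$ maps each of the disjoint balls $U_\pm=\bar U(a\pm\varepsilon w(a),\varepsilon/20)$ into the other.*

**Proof.** Put $\omega=w(a)$ and let $x=a+\varepsilon v\in U_+$. On the segment $[a,x]$ we have $(1+|c|)|w-\omega|\le2\eta$. Hence $\zeta(x)=\langle\omega,v\rangle+O(\eta)$, which lies in $[7/8,9/8]$ for small $\eta$. With $J=I-\frac12\omega\otimes\omega$, it follows that $\Phi'(x)=J+O(\eta)$ and

$$\varepsilon^{-1}(\Phi(x)-\Phi(a))=v+\tfrac12(1-\langle\omega,v\rangle)\omega+O(\eta)=J(v+\omega)+O(\eta).$$

Since $\|J^{-1}\|\le3$, the next iterate is $a+\varepsilon(-\omega+O(\eta))\in U_-$. The argument for $U_-$ is the same, because $\kappa$ is odd. $\square$

Choose a smooth odd 1-periodic function $\varphi$ with

$$|\varphi|\le1,\qquad(\varphi')^2\le5/4,\qquad\int_0^1(\varphi')^2=1 .$$

A normalized mollification of a triangle wave has these properties. For $j\ge j_0$, where $j_0$ is large, put

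$$\varepsilon_j=2^{-j},\qquad\ell_j=\varepsilon_j/j,\qquad d_j=2^{j^2},\qquad\psi_j(t)=c_jj^{-4}\sin(j^4t).$$

Here $c_j\in\{1,\dots,j\}$ takes every positive integer value infinitely often. Partition $\{1,2,\dots\}$ into blocks $I_j$ of size $d_j$, and define

$$\zeta_j=\frac1{j\sqrt{d_j}}\sum_{i\in I_j}\varphi(\xi_i/\ell_j),\qquad w_j=\varepsilon_j\nabla\zeta_j=\frac1{\sqrt{d_j}}\sum_{i\in I_j}\varphi'(\xi_i/\ell_j)\,b_i,$$

$$u_j=\varepsilon_j\psi_j(\xi_0)w_j,\qquad\hat u_j=\varepsilon_j\kappa(\zeta_j)w_j,\qquad u=\sum_{j\ge j_0}(u_j+\hat u_j). \tag{2.10}$$

**Lemma 2.7.** *For large $j_0$, the map (2.10) is bounded and continuous and satisfies (a) and (b) of Theorem 2.2. The map $\hat u=\sum_j\hat u_j$ belongs to every space $\mathbb D^{m,p}$. Moreover, $\zeta_j\to0$ and $|w_j|\to1$ almost everywhere.*

**Proof.** We have $|w_j|^2\le5/4$, so the series converges uniformly. For $m\ge1$, the tensor $D^mw_j$ is diagonal, with $d_j$ entries bounded by $C_md_j^{-1/2}\ell_j^{-m}$. In particular,

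$$\|D^mw_j\|_q\le Cd_j^{1/q-1/2}\ell_j^{-m}\qquad(m=1,2;\ 2\le q\le\infty). \tag{2.11}$$

The derivative of $u_j+\hat u_j$ equals $\kappa'(\zeta_j)\,w_j\otimes w_j$ plus an operator of norm at most $Cj2^{-j}$. The first terms act on mutually orthogonal blocks and have norm at most $5/8$. Thus the differentiated series, applied to any fixed vector of $H$, converges uniformly. This proves (a) for large $j_0$.

Since $\varphi$ is odd, Hoeffding's inequality gives

$$\gamma\{|\zeta_j|\ge t\}\le2e^{-j^2t^2/2}. \tag{2.12}$$

The Hilbert–Schmidt tensor norm of $D^m\hat u_j$ is at most $C_m\ell_j^{-m}$, and it vanishes where $|\zeta_j|<1/2$. By (2.12), $\sum\hat u_j$ converges in every $\mathbb D^{m,p}$. By (2.11),

$$\|Du_j\|_2\le C(j2^{-j}+j^{-2}),\qquad\|D^2u_j\|_q\le Cj^52^{-j}\big(1+d_j^{1/q-1/2}\ell_j^{-2}\big).$$

Both bounds are summable when $q>2$. This proves (b).

Finally, $\zeta_j\to0$ almost everywhere by (2.12) and the Borel–Cantelli lemma. The mean of $|w_j|^2$ tends to $\int_0^1(\varphi')^2=1$, and its variance is at most $C/d_j$. Hence $|w_j|\to1$ almost everywhere. $\square$

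**Proof of Theorem 2.2.** Only (c) remains. Put $h_0=\langle h,b_0\rangle$ and $t=\xi_0(x_0)$. The first step satisfies

$$F'(x_0)(x_1-x^*)=u(x^*)-u(x_0)+Du(x_0)h. \tag{2.13}$$

The map $u$ has no component along $b_0$. Therefore $\xi_0(x_n)=\xi_0(x^*)$ for all $n\ge1$. From then on the blocks decouple, and block $j$ follows NM for the map $\Phi$ of Lemma 2.6 with $\zeta=\zeta_j$, $\varepsilon=\varepsilon_j$ and $c=\psi_j(\xi_0(x^*))$.

By Lemma 2.7 and the Cameron–Martin theorem, almost every $x^*$ satisfies

$$\zeta_j(x^*)\to0,\qquad\zeta_j(x_0)\to0,\qquad|w_j(x^*)|\to1 .$$

Also $\sup\|Dw_j\|=o(1/j)$ by (2.11). For large $j$, the hypotheses of Lemma 2.6 thus hold, and $\hat u_j$ vanishes near both $x^*$ and $x_0$. Block $j$ of (2.13) then reads

$$(I+o(1))\,(x_1-x^*)_{I_j}=\varepsilon_j\big(c_jh_0\cos(j^4t)\,w_j(x^*)+o(1)\big).$$

Fix an integer $N\ge1/|h_0|$. Weyl's theorem [18] states that, for any sequence of distinct integers $n_j$, the sequence $n_jt$ is equidistributed modulo $2\pi$ for almost every $t$. Apply it to the integers $j^4$ with $c_j=N$. For almost every $x^*$, it gives a subsequence along which $c_jh_0\cos(j^4t)\to1$.

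For some large $j$, block $j$ of $x_1$ therefore lies in $U_+$. By Lemma 2.6, this block alternates between $U_+$ and $U_-$ forever. The coordinates are continuous on $\mathcal X$, so $(x_n)$ has no limit. $\square$

**Remark 2.8.** (a) The majorant theorems [3,7] use the operator norm and hold in every dimension. Theorem 2.2 shows that their suprema cannot simply be replaced by Gaussian moments, however high the order.

(b) The proof of Theorem 2.1(a) allows the initial error to depend on the root, provided that it is a map $h\in\mathcal E$ with $|h|\le\rho$. Arbitrary dependence is not allowed, as Example 3.2 shows.

(c) The endpoint $p=1$ is not covered.

## 3. Special cases and applications

### 3.1. The radius of convergence in $\mathbb R^d$

Let $\mathcal X=H=\mathbb R^d$ with the standard Gaussian measure. Call $r>0$ *admissible* if the following holds for all $u\in\mathcal W^p_q\cap C^2$, $\beta>0$ and $|h|\le1$ with

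$$\beta L_{p,q}(u)\,|h|\le r:$$

the set of $x^*\in\Omega_\beta$ for which NM fails to converge from $x^*+h$ to $x^*$ has measure at most $1/2$. Let $\varrho_{p,q}(d)$ be the supremum of the admissible numbers. It is the mean analogue of the classical constant $2/3$.

**Proposition 3.1.** *Let $1<p<\infty$ and $2\le q\le\infty$. There are positive constants $c,C,d_0$, depending only on $p$, such that*

$$c\,d^{1/q-1/2}\le\varrho_{p,q}(d)\le C\,d^{1/q-1/2}\sqrt{\log d}\qquad(d\ge d_0).$$

**Proof.** The lower bound follows from Theorem 2.1(a), since $L_{p,2}\le d^{1/2-1/q}L_{p,q}$.

For the upper bound we work in $\mathbb R\times\mathbb R^d$. Take independent standard normal variables $g_\nu,g'_\nu$, and define the random trigonometric polynomial

$$Z(x)=2^{-d/2}\sum_{\nu\in\{-1,1\}^d}\big(g_\nu\cos\langle\nu,x\rangle+g'_\nu\sin\langle\nu,x\rangle\big).$$

For each $x$, the variable $Z(x)$ and the vector $\nabla Z(x)$ are standard normal. By the inequalities of Hölder and Khintchine, for $|v_i|\le1$,

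$$\operatorname{Var}D^mZ(x)[v_1,\dots,v_m]=2^{-d}\sum_\nu\prod_{i=1}^m\langle\nu,v_i\rangle^2\le C_m .$$

Hence this Gaussian process has $L^2$ increments that are Lipschitz in $(x,v_1,\dots,v_m)$, uniformly in $d$. The Sudakov–Fernique inequality and Gaussian concentration show that every moment of

$$Q(a)=d^{-1/2}\max_{1\le m\le3}\ \sup_{|x-a|\le1}\|D^mZ(x)\|$$

is bounded independently of $a$ and $d$. Here $\|\cdot\|$ is the norm of a multilinear form.

Put

$$M=\sqrt{16p\log d},\qquad\varepsilon=M/\sqrt d,\qquad\zeta=Z/M,\qquad w=\varepsilon\nabla\zeta=\nabla Z/\sqrt d,$$

$$u(t,x)=\big(0,\ \varepsilon(t^2+\kappa(\zeta(x)))\,w(x)\big).$$

This map and its derivatives have polynomial growth, so $u\in\mathcal W^p_q$. For large $d$ we have $2\varepsilon\le1$, and differentiation gives

$$\|D^2u(t,a)\|_\infty\le C\varepsilon(1+t^2)Q(a)+C\varepsilon^{-1}(1+Q(a))^3\,\mathbf 1_{\{|Z(a)|\ge M/2\}} .$$

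By the Cauchy–Schwarz inequality, the average of $L_{p,\infty}(u)^p$ over $Z$ is at most

$$C\varepsilon^p+C\varepsilon^{-p}e^{-M^2/16}\le C\varepsilon^p. \tag{3.1}$$

Let $x^*=(t,a)$ be Gaussian and independent of $Z$, and take $h=(1,0)$. As $d\to\infty$,

$$\zeta(a)\to0,\qquad|w(a)|\to1,\qquad(1+t^2)\,\varepsilon Q(a)\to0$$

in probability. With probability tending to one, $x^*\in\Omega_2$ and Lemma 2.6 applies with $c=t^2$. The right side of (2.13) is exactly $(0,\varepsilon w(a))$. When $|\zeta(a)|<1/2$, it follows that

$$x_1=\big(t,\ a+\varepsilon\,(I+\varepsilon(t+1)^2Dw(a))^{-1}w(a)\big).$$

With probability tending to one, the second component lies in $U_+$, and NM diverges.

By (3.1) and Markov's inequality, for large $d$ some realization of $Z$ has $L_{p,\infty}(u)\le C\varepsilon$ and a divergence set in $\Omega_2$ of measure greater than $1/2$. Since $L_{p,q}\le(d+1)^{1/q}L_{p,\infty}$, the upper bound follows. $\square$

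We have not determined whether the factor $\sqrt{\log d}$ is needed.

### 3.2. Convergence for twice Malliavin differentiable operators

Theorem 2.1 applies to every $u\in\mathbb D^{2,p}$ with $p>1$. The first example shows that this case is beyond the reach of any theorem that produces a ball of convergence.

**Example 3.2.** Let $F=I+\hat u$, with $\hat u$ as in Lemma 2.7. Then $\hat u\in\mathbb D^{m,p}$ for all $m$ and $p$, and the proof of that lemma gives $\|D\hat u\|\le3/4$. By Theorem 2.1(a), NM converges from $x^*+h$ to $x^*$ outside a set of measure $O(|h|^s)$, for every $s$.

On the other hand, apply Lemma 2.6 with $c=0$. For almost every $x^*$ and all large $j$, NM diverges from $x^*+\varepsilon_jw_j(x^*)$. The classical radius of convergence is therefore zero at almost every root, and the majorant hypotheses of [3,7] fail there.

**Example 3.3.** Let $\gamma$ be Wiener measure on the continuous paths $x:[0,1]\to\mathbb R^m$ with $x(0)=0$, and let

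$$F(x)(t)=x(t)+\int_0^tf(x(\tau))\,d\tau .$$

Assume that $f\in W^{2,2}(\mathbb R^m;\mathbb R^m)$ is bounded and has compact support not containing the origin. For smooth $f$, the squared Hilbert–Schmidt tensor norms of $Du$ and $D^2u$ are

$$\int_0^1\tau\,|f'(x(\tau))|^2d\tau\qquad\text{and}\qquad\int_0^1\tau^2\,|f''(x(\tau))|^2d\tau,$$

where $|\cdot|$ is the Euclidean tensor norm. The densities of $x(\tau)$ are bounded near the support of $f$, uniformly in $\tau$. Mollification therefore gives $u\in\mathbb D^{2,2}$.

For almost every $x$, the operator $Du(x)$ is a Volterra operator with square integrable coefficient, so $F'(x)$ is invertible. If $y$ is a Brownian motion, Girsanov's theorem shows that the adapted solution of (1.1) has an absolutely continuous law. Theorem 2.1(c) applies. For $m\ge4$, the function $f$ need not even be continuous.

### 3.3. Semilocal convergence

The same lemmas also prove the existence of a solution.

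**Proposition 3.4.** *Under the hypotheses of Theorem 2.1, there are $c,C>0$, depending only on $p$ and $s$, with the following property. Let $h\in H$ and $0<\rho:=4\beta|h|\le c$. For all $x_0\in\Omega_\beta$ outside a set of measure at most $C(\beta L\rho/\alpha)^s$, NM with $y=F(x_0)+h$ is well defined, satisfies $|x_{n+1}-x_n|\le r_n$, and converges to a solution of (1.1).*

**Proof.** Take $c=\theta/(2K)$. As before, we may assume $\alpha\le c$. Write $a=x_0$ and put $v=\Psi(F'(a))h$, so that $|v|\le\rho$. The argument for (2.8), with the constant $h$ in place of $\pi(R)$ in (2.7), gives $\mathbb E\|Dv\|_2^s\le C(\beta L\rho)^s$.

Lemma 2.4 with $\lambda=c$ now gives $e_1$ with $|e_1|\le r_0$ and $\|De_1\|_2\le\theta/2$. It equals the first Newton step on $\Omega_\beta$, outside a set of measure at most $C(\beta L\rho)^s$.

Put $e_0=0$. For $n\ge1$, apply Lemma 2.5 with

$$e=e_{n-1},\qquad e'=e_n,\qquad T=F'(x'),\qquad r=r_{n-1},\qquad r_+=r_n,$$

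and put $e_{n+1}=e_n-\tilde v$. By (2.9), $|e_{n+1}|\le2\rho\le1$ and $\|De_{n+1}\|_2\le\theta/2+K\alpha\le\theta$. Thus all the $e_n$, and their uniform limit $e_\infty$, lie in $\mathcal E$.

By (2.6),

$$\sum_n\|F'(a+e_{n+1})-F'(a+e_n)\|\le\frac1{2\beta}$$

outside a set of measure at most $C(\beta L\rho)^s$. For the remaining $a\in\Omega_\beta$, all these derivatives have inverses of norm at most $2\beta$. After a Newton step from $x$ to $x'$, the residual $F(x')-y$ equals $R$. By induction, $x_n=a+e_n(a)$ for all $n$, outside a subset of $\Omega_\beta$ of the stated measure.

Put $x_\infty=a+e_\infty(a)$. By (2.6), the remainder $R$ for the pair $e_n,e_\infty$ tends to zero in $L^s$. On the set just described, this remainder equals

$$F(x_\infty)-y-F'(x_n)(x_\infty-x_{n+1}).$$

There $\|F'(x_n)\|$ is bounded in $n$, so the last term tends to zero. Hence $F(x_\infty)=y$ almost everywhere on that set. $\square$
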